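# Asymptotic description of neural networks with long-range correlated Gaussian weights: averaged and quenched large deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faugeras and Maclaurin identified the limit law $\mu_e$ of a discrete-time network of $N=2n+1$ neurons whose synaptic weights form a stationary Gaussian field with absolutely summable covariance. We keep only the summability in the presynaptic index, and work on a fixed time interval with a bounded Lipschitz firing rate. Suppose that the spectrum of the covariance has a low-frequency scaling limit of size $1/a_n$, with $\log n\ll a_n\ll n$; we verify this for two families of power laws. Then the process-level empirical measure satisfies a full Large Deviation Principle (LDP) at speed $a_n$, both averaged and quenched. The two rate functions are explicit, differ in general, and have $\mu_e$ as their unique minimum. Without the scaling hypothesis, almost sure convergence to $\mu_e$ still holds when the largest eigenvalue of the covariance matrix of the weights is $o(1/\log n)$. The coupling strength is arbitrary and the noise may vanish.

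**Résumé.** *Réseaux de neurones à poids gaussiens corrélés à longue portée : grandes déviations moyennées et presque sûres.* Nous étudions, en temps discret et à horizon fini, un réseau à taux de décharge borné et lipschitzien. La covariance des poids n'est supposée sommable que par rapport à l'indice présynaptique. Sous une hypothèse d'échelle sur son spectre, la mesure empirique vérifie deux principes de grandes déviations de vitesse sous-linéaire, l'un en moyenne, l'autre pour presque tous les poids. Les deux fonctions de taux sont explicites et ont le même unique minimum.

## Version française abrégée

La section 2 présente le modèle, l'hypothèse de sommabilité (H1) et l'hypothèse d'échelle (H2). La section 3 construit les fonctions de taux et énonce le résultat principal, le théorème 3.4, valable sous ces deux hypothèses. Le théorème 4.1 établit la convergence vers la loi limite sous (H1), lorsque la plus grande valeur propre de la covariance est $o(1/\log n)$. La section 5 démontre le théorème 3.4 en isolant les basses fréquences de l'entrée synaptique.

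## 1. Introduction

The large deviation approach to networks with independent Gaussian weights is due to Ben Arous and Guionnet [5] and, in discrete time, to Moynot and Samuelides [6]. Later work on independent weights is surveyed in [7]. Faugeras and Maclaurin [1,2,3] allowed the weights to have a stationary covariance $\Lambda$. Assuming $\sum_{k,l}|\Lambda(k,l)|<\infty$ and a non-degenerate noise, they proved an averaged LDP at speed $N$. In [2] they computed the unique minimum $\mu_e$ of its rate function and deduced convergence to $\mu_e$. For frozen weights they obtained an upper bound, with the averaged rate function. The continuous-time version [4] also assumes summability. State evolution for Lipschitz iterations [8] accommodates covariances of product form, but its constants then depend on the norms of the factors, which diverge for long-range correlations.

We extend the characterization of $\mu_e$ and the convergence theorems of [2] to long-range correlations (Theorem 4.1). Under a scaling hypothesis we also determine the deviations from $\mu_e$ (Theorem 3.4). They occur at a sublinear speed, through a synaptic input that varies on the scale of the whole network. The quenched upper and lower bounds match, and their rate function, computed from two replicas, is in general not the averaged one. We do not obtain a quenched LDP in the summable case.

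Deviations through macroscopic profiles were found for the Gaussian free field by Bolthausen and Deuschel [9]. Our quenched analysis reduces to a random projection problem, of the kind studied in [10]. The proofs use Gaussian conditioning [11], noise stability [13], Talagrand's transport inequality [12], the cavity idea of spin glass theory, and Frieze's combination of second moments with concentration [15]. The largest eigenvalue of the covariance is also the small parameter of [14]. A difficulty here is that the operator norm of the weight matrix may grow like a power of $N$.

## 2. Mathematical framework

Let $V_n=\{-n,\dots,n\}$ and $N=2n+1$. Neuron indices are taken modulo $N$. For $y=(y^j)_{j\in V_n}$ with values in $\mathbb R^d$, put
$$\|y\|^2=\frac1N\sum_j|y^j|^2,\qquad \hat y(p)=\frac1N\sum_jy^je^{-2\pi \mathrm ipj/N},\qquad \bar y=\hat y(0).$$
The empirical measure $\hat\mu_n(y)$ is the average of the Dirac masses at the $N$ shifts of the periodic extension of $y$. We metrize weak convergence of stationary laws on $(\mathbb R^d)^{\mathbb Z}$ by the Wasserstein distance $\mathbf d$ for the cost $\frac13\sum_k2^{-|k|}(|y^k-y'^k|\wedge1)$. Then
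$$\mathbf d(\hat\mu_n(y),\hat\mu_n(y'))\le\|y-y'\|.\tag{1}$$

Fix $T\ge1$, $\gamma\in\mathbb R$ and a Lipschitz function $f$ with $|f|\le1$. The membrane potentials satisfy
$$U_t^j=\gamma U_{t-1}^j+\sum_{i\in V_n}J^n_{ji}f(U_{t-1}^i)+\theta^j+B_{t-1}^j,\qquad U_0^j=u_0^j,\quad 1\le t\le T.\tag{2}$$
The variables $u_0^j\sim\mu_I$, $\theta^j\sim\mathcal N(\bar\theta,\theta^2)$ and $B_t^j\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the weights. We call them *the noise*, and allow $\theta=\sigma=0$.

The weights are $J^n_{ij}=\bar J/N+W_{ij}$, where $W$ is centered Gaussian and shift invariant:
$$\mathbb E[W_{ij}W_{i+k,j+l}]=N^{-1}\Lambda_n(k,l),\qquad k,l\in V_n.$$
The eigenvalues of this $N^2\times N^2$ covariance matrix are
$$\lambda_n(p,q)=\frac1N\sum_{k,l\in V_n}\Lambda_n(k,l)e^{-2\pi \mathrm i(pk-ql)/N}\ge0,\qquad p,q\in V_n.$$
We set $\rho_n=\max\{N^{-1},\max_{p,q}\lambda_n(p,q)\}$. The networks of different sizes live on one probability space, with an arbitrary joint law.

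**Definition 2.1.** $\Pi^n$ is the law of $\hat\mu_n(U)$, and $\Pi^n(J)$ is its conditional law given $J^n$.

The following hypothesis is in force throughout. It requires no decay in $k$.

**(H1)** There is $\Lambda:\mathbb Z^2\to\mathbb R$ such that, for each fixed $k$,
$$\sum_{l\in\mathbb Z}|\Lambda(k,l)|<\infty,\qquad \sum_{l\in V_n}|\Lambda_n(k,l)-\Lambda(k,l)|\to0.$$

The LDPs need a second hypothesis.

**(H2)** There are $a_n>0$, with $a_n/\log n\to\infty$ and $a_n/n\to0$, and numbers $b(p,l)$, $\beta(p,q)$ such that
$$\max_{p,q\in V_n}\Big|a_n\lambda_n(p,q)-\sum_{l\in\mathbb Z}b(p,l)e^{2\pi \mathrm ilq/N}-\beta(p,q)\Big|\to0.$$
Here $\sum_l|b(p,l)|$ is finite and tends to $0$ as $|p|\to\infty$, and $\beta(p,q)\to0$ as $|p|+|q|\to\infty$.

Under (H2) we can fix an even sequence $\varepsilon_p>0$, tending to $0$ as $|p|\to\infty$, such that
$$2\sum_l|b(p,l)|+\sup_q|\beta(p,q)|\le\varepsilon_p,\qquad a_n\lambda_n(p,q)\le\varepsilon_p\quad\text{for all }n\text{ and }p,q\in V_n.\tag{3}$$
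In particular $\rho_n=O(1/a_n)$.

**Proposition 2.2.** *Let $0<\alpha<1$ and let $b_0$ be an absolutely summable covariance sequence on $\mathbb Z$. Take*
$$\text{(a)}\ \ \Lambda(k,l)=(1+k^2)^{-\alpha/2}b_0(l)\qquad\text{or}\qquad\text{(b)}\ \ \Lambda(k,l)=(1+k^2+l^2)^{-(1+\alpha)/2},$$
*and $\Lambda_n(k,l)=(1-\frac{|k|}{n+1})(1-\frac{|l|}{n+1})\Lambda(k,l)$. Then $\Lambda_n$ is a periodic covariance, and (H1), (H2) hold with $a_n=N^\alpha$. In case (a) $\beta=0$, and in case (b) $b=0$.*

*Proof.* The power laws are mixtures of Gaussian kernels, so $\Lambda$ is positive semidefinite. Its product with the triangular windows is positive semidefinite and supported in $V_n^2$. Hence $\lambda_n\ge0$. Dominated convergence gives (H1).

Suppose that step functions on the grid of mesh $1/N$ converge in $L^1([-\frac12,\frac12]^d)$ to $\psi$. Then their normalized discrete Fourier transforms approach $\hat\psi$ uniformly on $V_n^d$, as one sees by approximating $\psi$ by a trigonometric polynomial. Moreover $\hat\psi$ vanishes at infinity.

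In case (a), apply this to $N^\alpha(1+k^2)^{-\alpha/2}(1-\frac{|k|}{n+1})$ as a function of $z=k/N$. By dominated convergence its $L^1$ limit is $\psi(z)=|z|^{-\alpha}(1-2|z|)$. This gives (H2) with $b(p,l)=\hat\psi(p)b_0(l)$.

In case (b), apply it to $N^{1+\alpha}\Lambda_n$, whose limit is $\psi(z)=|z|^{-1-\alpha}(1-2|z_1|)(1-2|z_2|)$. This gives (H2) with $\beta(p,q)=\hat\psi(p,-q)$. ∎

In case (a) with $b_0\neq0$, one has $\mathbb E\|W\|_{\rm op}^2\ge\sum_q\lambda_n(0,q)\asymp N^{1-\alpha}$.

## 3. Characterization of the rate functions and of their unique minimum

We first put the inductive construction of [2] in a form that allows inputs and replicas. Let $F_1,\dots,F_\tau$ be Lipschitz functions with values in $[-1,1]$.

**Lemma 3.1.** *Let $\nu$ be a stationary law on $(\mathbb R^d)^{\mathbb Z}$. There is a unique law $\mathcal Q^\nu$ for a process $(\zeta^j,G^j,x^j)_{j\in\mathbb Z}$ such that $\zeta\sim\nu$, $G$ is centered, stationary, Gaussian and independent of $\zeta$, and for $s,t\le\tau$*
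$$x_t^j=F_t\big(\zeta^j,(G_r^j)_{r<t},(\mathbb Ex_r^0)_{r<t}\big),\qquad \mathbb E[G_s^0G_t^k]=\sum_l\Lambda(k,l)\,\mathbb E[x_s^0x_t^l].\tag{4}$$
*The map $\nu\mapsto\mathcal Q^\nu$ is continuous.*

*Proof.* The law of $(\zeta,G_1,\dots,G_{t-1})$ determines that of $(x_1,\dots,x_t)$. It therefore prescribes a covariance for $(G_1,\dots,G_t)$, which extends the previous one.

We check that this prescription is positive semidefinite. As a pointwise limit of covariances, $\Lambda$ is the covariance of a centered stationary field $X$ on $\mathbb Z^2$, which we take independent of $x$. The covariance of $R^{-1/2}\sum_{j=1}^RX_{kj}x_t^j$ tends to the prescribed one as $R\to\infty$.

Continuity follows by the same induction on $t$, using dominated convergence in $l$. ∎

Let $\mathcal L=L^2([-\frac12,\frac12];\mathbb R^T)$. Its elements are called *profiles*. Given $m\in\mathcal L$, take $z$ uniform on $[-\frac12,\frac12]$ and, independently, two independent copies of the noise. For $r=1,2$ and $j\in\mathbb Z$ set
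$$u_t^{r,j}=\gamma u_{t-1}^{r,j}+\bar J\,\mathbb Ex_t^{r,0}+m_t(z)+G_t^{r,j}+\theta^{r,j}+B_{t-1}^{r,j},\qquad x_t^{r,j}=f(u_{t-1}^{r,j}).\tag{5}$$
Here $G$ is centered Gaussian, independent of $z$ and of the noises, with
$$\mathbb E[G_s^{r,j}G_t^{r',j+k}]=\sum_l\Lambda(k,l)\,\mathbb E[x_s^{r,0}x_t^{r',l}].$$
This is (4) with $\tau=2T$, where $\zeta^j$ consists of $z$, $m(z)$ and the two noises at site $j$. By uniqueness, $(z,u^1)$ and $(z,u^2)$ have the same law.

Let $\mu^m$ be the law of $(u^{1,j})_{j\in\mathbb Z}$. For $m=0$ the recursion is that of [2, Section 3], and we write $\mu_e=\mu^0$. Put
$$M^l_{st}=\mathbb E[x_s^{1,0}x_t^{1,l}],\qquad \widetilde M^l_{st}=\mathbb E[x_s^{1,0}x_t^{2,l}],\qquad \phi_t(z)=\mathbb E[x_t^{1,0}\mid z].$$
These quantities depend on $m$ and are computed by induction on time.

**Definition 3.2.** Assume (H2). For $m,h\in\mathcal L$ let
$$\mathcal C^m_{\rm av}(h)=\sum_{p\in\mathbb Z}\sum_{s,t}\hat h_s(p)\overline{\hat h_t(p)}\Big[\sum_lb(p,l)M^l_{st}+\sum_q\beta(p,q)\overline{\hat\phi_s(q)}\hat\phi_t(q)\Big],$$
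$$\mathcal C^m_{\rm qu}(h)=\sum_{p\in\mathbb Z}\sum_{s,t}\hat h_s(p)\overline{\hat h_t(p)}\sum_lb(p,l)\big(M^l_{st}-\widetilde M^l_{st}\big).$$
For $\bullet\in\{{\rm av},{\rm qu}\}$ define
$$I^m_\bullet(y)=\sup_{h\in\mathcal L}\Big\{\langle h,y\rangle-\tfrac12\mathcal C^m_\bullet(h)\Big\},\qquad I_\bullet(m)=I_\bullet^m(m),$$
$$H_\bullet(\mu)=\inf\{I_\bullet(m):\mu^m=\mu\},\qquad \inf\emptyset=+\infty.$$

**Proposition 3.3.** *Under (H1) and (H2), the functions $I_\bullet$ and $H_\bullet$ are good rate functions, and $H_{\rm av}\le H_{\rm qu}$. Both $H_{\rm av}$ and $H_{\rm qu}$ vanish at $\mu_e$ and nowhere else.*

*Proof.* The proof of Lemma 5.2, which does not use this proposition, shows that $0\le\mathcal C^m_{\rm qu}\le\mathcal C^m_{\rm av}$. Hence $I_{\rm av}\le I_{\rm qu}$ and $I_\bullet(0)=0$.

By (3), $\mathcal C_\bullet^m(h)\le T\sum_p\varepsilon_p|\hat h(p)|^2$. Consequently
$$I_\bullet(m)\ge\frac{\|m\|_*^2}{2T},\qquad\text{where}\quad\|m\|_*^2=\sum_p\frac{|\hat m(p)|^2}{\varepsilon_p}.$$
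Closed balls of $\|\cdot\|_*$ are compact in $\mathcal L$.

By Lemma 3.1, $\mu^m$, $M^l$, $\widetilde M^l$ and $\hat\phi(q)$ are continuous in $m$. The series defining $\mathcal C^m_\bullet(h)$ converge uniformly in $m$, so $I_\bullet$ is a supremum of continuous functions. Thus $I_\bullet$ has compact level sets and vanishes only at $0$. The assertions on $H_\bullet$ follow from the continuity of $m\mapsto\mu^m$. ∎

Our main result is the following theorem, proved in Section 5.

**Theorem 3.4.** *Assume (H1) and (H2).*

1. *The laws $\Pi^n$ satisfy the LDP at speed $a_n$ with good rate function $H_{\rm av}$.*
2. *For almost every $J$, the laws $\Pi^n(J)$ satisfy the LDP at speed $a_n$ with good rate function $H_{\rm qu}$. That is, for all Borel sets $A$,*
$$-\inf_{A^\circ}H_{\rm qu}\le\liminf_n\frac{\log\Pi^n(J)(A)}{a_n}\le\limsup_n\frac{\log\Pi^n(J)(A)}{a_n}\le-\inf_{\bar A}H_{\rm qu}.$$

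*Remark 1.* The two rate functions can differ. Take case (a) of Proposition 2.2 with $b_0=\mathbf 1_{\{0\}}$, and suppose that $f(u_0^0)$ has nonzero mean and variance. For $T=1$, Definition 3.2 gives
$$H_{\rm qu}=\frac{\mathbb Ef(u_0^0)^2}{\operatorname{Var}f(u_0^0)}\,H_{\rm av}.$$
Both sides are positive and finite at $\mu^m$ for constant $m\ne0$. By contraction to the first time step, $H_{\rm qu}\ne H_{\rm av}$ for every $T$.

*Remark 2.* In case (b), $\mathcal C^m_{\rm qu}=0$, so $H_{\rm qu}=+\infty$ away from $\mu_e$. Deviations at speed $N^\alpha$ are then caused by atypical weights only.

## 4. Convergence results

This section does not use (H2).

**Theorem 4.1.** *Assume (H1) and $\rho_n\log n\to0$. For every open neighbourhood $O$ of $\mu_e$,*
$$\limsup_n\rho_n\log\Pi^n(O^c)<0.$$
*Hence $\hat\mu_n(U)\to\mu_e$ almost surely, $\Pi^n\to\delta_{\mu_e}$, and $\Pi^n(J)\to\delta_{\mu_e}$ for almost every $J$.*

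The condition on $\rho_n$ holds as soon as $\sum_{k,l\in V_n}|\Lambda_n(k,l)|=o(n/\log n)$. In [2] this sum is bounded.

We prove a more flexible statement. Until the end of Section 4.3, $W$ is any centered shift-invariant Gaussian matrix with the following two properties. First, the eigenvalues $\lambda(p,q)$ of its covariance satisfy
$$\lambda(p,q)\le\rho,\qquad\sum_{p\in V_n}\lambda(p,q)\le\kappa,\qquad N^{-1}\le\rho=o(1/\log n),\tag{6}$$
with $\kappa$ independent of $n$. Second, for each $k$ and uniformly over deterministic $y,y'$ with $\|y\|,\|y'\|\le1$,
$$\mathbb E[(Wy)^0(Wy')^k]=\sum_{l\in\mathbb Z}\Lambda(k,l)\frac1N\sum_jy^jy'^{j+l}+o(1).\tag{7}$$

**Proposition 4.2.** *Assume (6) and (7). For each $n$ let $(\zeta^j)_{j\in V_n}$ be independent $\mathbb R^d$-valued variables, independent of $W$, with $\mathbb E\hat\mu_n(\zeta)\to\nu$. Define, for $t\le\tau$,*
$$x_t^j=F_t\big(\zeta^j,(G_r^j)_{r<t},(\bar x_r)_{r<t}\big),\qquad G_t=Wx_t.\tag{8}$$
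*Then, for every open neighbourhood $O$ of $\mathcal Q^\nu$,*
$$\limsup_n\rho\log\mathbb P\big(\hat\mu_n(\zeta,G,x)\notin O\big)<0.$$

*Proof of Theorem 4.1.* We have $\sum_p\lambda_n(p,q)\le\sum_l|\Lambda_n(0,l)|$. So (H1) gives (6) with $\rho=\rho_n$, and it gives (7) directly. Equation (2) has the form (8), with $x_t=f(U_{t-1})$ and $\zeta$ the noise. Since $\hat\mu_n(U)$ is a continuous function of $\hat\mu_n(\zeta,G,x)$, the exponential bound follows. It is summable in $n$, which yields the other claims. ∎

### 4.1. Revealing the weights

Let $\mathbb K_0=\mathbb R$ and $\mathbb K_p=\mathbb C$ for $1\le p\le n$. For real $y$ put $y[0]=\hat y(0)$ and $y[p]=\sqrt2\,\hat y(p)$ for $p\ge1$. Thus $\|y\|^2=\sum_{p=0}^n|y[p]|^2$.

We have $\widehat{Wy}(p)=\sum_q\hat W(p,q)\hat y(q)$, where $\hat W(p,q)=N^{-1}\sum_{i,j}W_{ij}e^{-2\pi\mathrm i(pi-qj)/N}$. These Gaussian variables are orthogonal, have variances $\lambda(p,q)$, and satisfy $\overline{\hat W(p,q)}=\hat W(-p,-q)$. The rows $p=0,\dots,n$ are therefore independent, and the rows $p\ge1$ are circularly symmetric. So we may write
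$$(Wy)[p]=g_p(A_py),\qquad g_p(v)=\sum_ig_{p,i}v_i,$$
where the $g_p$ are independent standard Gaussian vectors of $\mathbb K_p^N$ and the $A_p$ are deterministic linear maps. Set $|y|_p=|A_py|$. Then
$$|y|_p^2\le2\sum_q\lambda(p,q)|\hat y(q)|^2\le2\rho\|y\|^2,\qquad\sum_{p=0}^n|y|_p^2=\mathbb E\|Wy\|^2\le\kappa\|y\|^2.\tag{9}$$

An *exploration* of fixed length $k\le N$ proceeds as follows. At step $r$ it chooses, for every $p$, a unit vector $e_r(p)\in\mathbb K_p^N$ orthogonal to $e_1(p),\dots,e_{r-1}(p)$. The choice is a measurable function of $\zeta$ and of all earlier observations. It then observes $\xi_r(p)=g_p(e_r(p))$ for every $p$.

Given the past, the unexplored components of the $g_p$ remain independent standard Gaussians. By induction, all the $\xi_r(p)$ are independent and standard, as in [11]. Put $Z_p=\sum_{r\le k}|\xi_r(p)|^2$.

We call $y$ *covered* if, for every $p$, $A_py$ lies in the span of the $e_r(p)$. Covered vectors form a vector space, and satisfy
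$$(Wy)[p]=\sum_r\langle e_r(p),A_py\rangle\,\xi_r(p),\qquad|(Wy)[p]|^2\le Z_p|y|_p^2.\tag{10}$$
Any vector known after $r$ steps can be covered at the next step, by Gram–Schmidt. If $A_py$ is already in the span, we pick the new direction by a fixed rule. In particular, $\tau$ steps cover $x_1,\dots,x_\tau$.

The next lemma replaces a bound on the operator norm of $W$.

**Lemma 4.3.** *For $L\ge0$ let $\Xi_L=\max_q\sum_{p=0}^n\lambda(p,q)(Z_p-L)_+$. Then*
$$\mathbb Ee^{\Xi_L/(4\rho)}\le N\exp\big(\kappa2^{k/2}e^{-L/4}/\rho\big).$$
*Moreover $\sum_p(Z_p-L)_+|y|_p^2\le2\Xi_L\|y\|^2$ for all $y$, and $\|Wy\|^2\le2\Xi_0\|y\|^2$ for all covered $y$.*

*Proof.* We have $\mathbb Ee^{Z_p/4}\le2^{k/2}$. For $0\le v\le1$, convexity gives
$$\mathbb Ee^{v(Z_p-L)_+/4}\le1+v\,\mathbb E\big(e^{(Z_p-L)_+/4}-1\big)\le\exp\big(v2^{k/2}e^{-L/4}\big).$$
Take $v=\lambda(p,q)/\rho$, multiply over $p$ and sum over $q$. The last two claims follow from (9) and (10). ∎

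By Jensen's inequality,
$$\mathbb E\,\Xi_L\le4\rho\log N+4\kappa2^{k/2}e^{-L/4}.\tag{11}$$

### 4.2. Convergence in probability

Here $\zeta$ is deterministic, with $\hat\mu_n(\zeta)\to\nu$. Let $\omega$ be the standard real Gaussian vector formed by the normalized real coordinates of the $g_p$. For a function $y(\omega)$ with values in a Euclidean space, let $y^{\le D}$ be its $L^2$ projection on polynomials of degree at most $D$.

We call a sequence of such functions, indexed by $n$, *stable* if it is bounded in $L^2$ and
$$\lim_{D\to\infty}\limsup_n\mathbb E\|y-y^{\le D}\|^2=0.$$
Let $\omega^\epsilon=e^{-\epsilon}\omega+(1-e^{-2\epsilon})^{1/2}\omega'$, with $\omega'$ an independent copy of $\omega$. If $y_D$ denotes the Hermite component of degree $D$, then
$$\mathbb E\|y(\omega)-y(\omega^\epsilon)\|^2=2\sum_D(1-e^{-\epsilon D})\,\mathbb E\|y_D\|^2.$$
So an $L^2$-bounded sequence is stable exactly when the left side tends to $0$ as $n\to\infty$ and then $\epsilon\to0$. It follows that uniformly bounded, uniformly Lipschitz functions of stable sequences are stable.

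We use two standard Gaussian inequalities (see [17, Chapter 1] for the underlying calculus). Both rest on $\mathbb E|\nabla y|^2\le D\,\mathbb E|y|^2$ for polynomials of degree at most $D$.

- Let $v$ be a polynomial vector field of degree at most $D$, and $\partial^*v=\omega\cdot v-\operatorname{div}v$. Then
$$\mathbb E|\partial^*v|^2\le\mathbb E|v|^2+\mathbb E|\nabla v|^2\le(D+1)\,\mathbb E|v|^2.\tag{12}$$
- Let $P_i$ be orthogonal projections with $\sum_iP_i\le c\,\mathrm{Id}$, and let $y$ have degree at most $D$. The Poincaré inequality in the variable $P_i\omega$ gives
$$\sum_i\mathbb E\big\|y-\mathbb E[y\mid(\mathrm{Id}-P_i)\omega]\big\|^2\le cD\,\mathbb E\|y\|^2.\tag{13}$$

Let $\mathbb E_p$ denote integration over $g_p$. For a random vector $y$, define $\check Wy$ by $(\check Wy)[p]=g_p(A_p\mathbb E_py)$. By (9) and Jensen's inequality, $\mathbb E\|\check Wy\|^2\le\kappa\,\mathbb E\|y\|^2$. Since $\check W$ raises degrees by at most one, it preserves stability.

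**Lemma 4.4.** *For every $t$, the vectors $x_t$ and $G_t$ are stable, and $\mathbb E\|G_t-\check Wx_t\|^2\to0$.*

*Proof.* We first note that every stable $y$ satisfies
$$\sum_p\mathbb E|y-\mathbb E_py|_p^2\to0.\tag{14}$$
Indeed, for $y^{\le D}$ this sum is at most $2\rho D\,\mathbb E\|y\|^2$, by (9) and (13). For $y-y^{\le D}$ it is at most $\kappa\,\mathbb E\|y-y^{\le D}\|^2$.

We now argue by induction on $t$. The vector $x_1$ is deterministic. Suppose that $x_t$ is stable, and put
$$\Delta_p=(G_t-\check Wx_t)[p],\qquad d_p=|x_t-\mathbb E_px_t|_p^2,\qquad v_p=|\mathbb E_px_t|_p^2.$$

Fix $p$ and condition on the other rows. Explore $g_p$ alone, first along $A_p\mathbb E_px_t$ and then along $A_px_1,\dots,A_px_t$. This produces a sum $Z'_p$ of $t+1$ squared moduli of independent standard Gaussians. It is independent of the other rows, hence of $v_p$, and
$$|\Delta_p|^2\le Z'_pd_p,\qquad|(\check Wx_t)[p]|^2\le Z'_pv_p.$$
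On the other hand, the exploration of all rows covering $x_1,\dots,x_\tau$ gives
$$|G_t[p]|^2\le Z_p|x_t|_p^2\le(Z_p-L)_+|x_t|_p^2+2L(d_p+v_p).$$
Use the first of these three bounds when $Z'_p\le K$, and the other two when $Z'_p>K$. We obtain
$$|\Delta_p|^2\le(K+4L)d_p+2(Z_p-L)_+|x_t|_p^2+(4L+2Z'_p)\mathbf 1_{\{Z'_p>K\}}v_p.$$
By (14), (11) and $\sum_p\mathbb Ev_p\le\kappa$,
$$\limsup_n\mathbb E\|G_t-\check Wx_t\|^2\le Ce^{-L/4}+\kappa\max_{p=0,1}\mathbb E\big[(4L+2Z'_p)\mathbf 1_{\{Z'_p>K\}}\big].$$
The right side tends to $0$ as $K\to\infty$ and then $L\to\infty$. So $G_t-\check Wx_t\to0$ in $L^2$, and $G_t$ is stable. Finally $x_{t+1}$ is a bounded Lipschitz function of $G_1,\dots,G_t$, uniformly in $n$, so it is stable. ∎

**Lemma 4.5.** *$\hat\mu_n(\zeta,G,x)\to\mathcal Q^\nu$ in probability.*

*Proof.* Write $W_{ij}=w_{ij}\cdot\omega$ and $w_i(y)=\sum_jy^jw_{ij}$. Shift invariance and (9) give $|w_i(y)|^2\le\kappa\|y\|^2$.

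*Step 1: a cavity around each site.* Fix $R$ and set
$$C_i=\sum_{k\in V_R}\sum_jw_{i+k,j}\,w_{i+k,j}^{\top}.$$
The matrix $\sum_{i,j}w_{ij}w_{ij}^\top$ has the same nonzero eigenvalues as the covariance of $W$. Hence $\sum_iC_i\le|V_R|\rho\,\mathrm{Id}$.

Let $P_i$ be the spectral projection of $C_i$ on the eigenvalues larger than $\sqrt\rho/N$. Then
$$\frac1N\sum_iP_i\le|V_R|\sqrt\rho\;\mathrm{Id},\qquad|(\mathrm{Id}-P_i)w_{i+k}(y)|^2\le\sqrt\rho\,\|y\|^2\quad(k\in V_R).$$
The second bound holds because $(v\cdot w_{i+k}(y))^2\le N\|y\|^2\,v^\top C_iv$ for every $v$.

Let $\mathcal A_i=\sigma((\mathrm{Id}-P_i)\omega)$ and $y^{(i)}=\mathbb E[y\mid\mathcal A_i]$. By (13) and truncation of the degree, every stable $y$, scalar or vector, satisfies
$$\frac1N\sum_i\mathbb E\|y-y^{(i)}\|^2\to0.\tag{15}$$
For stable vectors $y$ and $k\in V_R$, we deduce
$$\frac1N\sum_i\mathbb E\big|w_{i+k}(y)-P_iw_{i+k}(y^{(i)})\big|^2\to0.\tag{16}$$

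*Step 2: the input is conditionally Gaussian.* Put $\Gamma_{i,k}y=\omega\cdot P_iw_{i+k}(y^{(i)})$, so that $\mathbb E(\Gamma_{i,k}y)^2\le\kappa\,\mathbb E\|y\|^2$. We claim that
$$\frac1N\sum_i\mathbb E\big|G_t^{i+k}-\Gamma_{i,k}x_t\big|^2\to0.\tag{17}$$
Both $\check W$ and $\Gamma_{i,k}$ are bounded on $L^2$. By Lemma 4.4, it suffices to compare $(\check Wy)^{i+k}$ with $\Gamma_{i,k}y$ for $y=x_t^{\le D}$ and fixed $D$. We compare each of them with the vector $W\diamond y$ defined by $(W\diamond y)^i=\partial^*w_i(y)$.

For deterministic $y'$ write $(Wy')[p]=w[p](y')\cdot\omega$. The vector $w[p](y')$ has norm $|y'|_p$ and is supported on the coordinates of $g_p$. So the field $w[p](\mathbb E_py)$ has zero divergence, and
$$(W\diamond y-\check Wy)[p]=\partial^*w[p](y-\mathbb E_py).$$
By (12) and (14), $\mathbb E\|W\diamond y-\check Wy\|^2\to0$.

The field $P_iw_{i+k}(y^{(i)})$ also has zero divergence. Thus
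$$(W\diamond y)^{i+k}-\Gamma_{i,k}y=\partial^*\big(w_{i+k}(y)-P_iw_{i+k}(y^{(i)})\big).$$
Now (12) and (16) prove (17).

*Step 3: identification.* Suppose that $\hat\mu_n(\zeta,G_1,\dots,G_{t-1})$ converges in probability to the corresponding marginal of $\mathcal Q^\nu$. For $t=1$ this is our assumption on $\zeta$. By (8), the convergence extends to $x_1,\dots,x_t$.

By (7), for $s,s'\le t$ the bounded variable $w_{i+k}(x_s)\cdot w_{i+k'}(x_{s'})$, which does not depend on $i$, converges in probability to the covariance in (4). Given $\mathcal A_i$, the family $(\Gamma_{i,k}x_s)_{k\in V_R,\,s\le t}$ is centered Gaussian. By (16), its covariance has the same limit, in $L^1$ and on average over $i$.

Let $\varphi$ be bounded and Lipschitz, and put $X_i=\varphi\big((\zeta^{i+k},G_s^{i+k})_{k\in V_R,\,s\le t}\big)$. Let $c_i$ be the number obtained by replacing $G$ with the limit Gaussian process and integrating it out. The preceding paragraph and (17) give
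$$\frac1N\sum_i\mathbb E\big|X_i^{(i)}-c_i\big|\to0.$$
The variable $S=N^{-1}\sum_i(X_i-c_i)$ is a bounded Lipschitz function of $G$, so it is stable. By (15),
$$\mathbb ES^2=\frac1N\sum_i\mathbb E\big[(S-S^{(i)})(X_i-c_i)\big]+\frac1N\sum_i\mathbb E\big[S^{(i)}(X_i^{(i)}-c_i)\big]\to0.$$
Since $\hat\mu_n(\zeta)\to\nu$, we have $N^{-1}\sum_ic_i\to\int\varphi\,d\mathcal Q^\nu$. As $R$ and $\varphi$ are arbitrary, the induction is complete. ∎

### 4.3. The exponential bound

We use Talagrand's inequality [12] in triangular form. Let a law have relative entropy $\mathcal H$ with respect to the standard Gaussian measure. Then it is the image of that measure under a map $\mathsf T$ whose $i$th coordinate depends only on the first $i$ coordinates, and
$$\mathbb E|\mathsf T(\xi)-\xi|^2\le2\mathcal H.$$
This is the one-dimensional inequality applied to the successive conditional laws, together with the chain rule for entropy. It remains true when some coordinates are standard complex Gaussians.

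*Proof of Proposition 4.2.* First let $\zeta$ be deterministic. Consider the exploration that covers $x_t$ at step $t$. By (8) and (10), the pair $(G,x)$ is a function of its observations $\xi$. Both $x_t$ and $e_t(p)$ are functions of $\xi_1,\dots,\xi_{t-1}$.

Let $E$ be the event $\hat\mu_n(\zeta,G,x)\notin O$, and suppose that $\rho\log\mathbb P(E)\to0$ along a subsequence. Order the coordinates of $\xi$ by time, and let $\mathsf T$ transport the law of $\xi$ to its conditional law given $E$. Then $\rho\,\mathbb E|\mathsf T(\xi)-\xi|^2\to0$.

Run a new exploration, with observations again denoted by $\xi$, and put $\xi'=\mathsf T(\xi)$. At step $t$, use the directions that the original exploration would choose after observing $\xi'_1,\dots,\xi'_{t-1}$. This is allowed because $\mathsf T$ is triangular.

Let $(G',x')$ be the trajectory that the original exploration associates with $\xi'$. Then $\hat\mu_n(\zeta,G',x')\notin O$ almost surely. Each $x'_t$ is covered, and (9), (10) give
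$$\|G'_t-Wx'_t\|^2=\sum_p\Big|\sum_{r\le t}\langle e_r(p),A_px'_t\rangle\big(\xi'_r(p)-\xi_r(p)\big)\Big|^2\le2\rho\,|\xi'-\xi|^2.$$
The right side tends to $0$ in $L^1$.

Add $\tau$ further steps to cover the true solution $x$ of (8). By Lemma 4.3,
$$\|G_t-G'_t\|\le\sqrt{2\Xi_0}\,\|x_t-x'_t\|+\|G'_t-Wx'_t\|,$$
and $\Xi_0$ is bounded in probability by (11). Induction on $t$ gives $\|G-G'\|+\|x-x'\|\to0$ in probability. In view of (1), this contradicts Lemma 4.5.

This argument applies along any subsequence of $n$, to any deterministic data with $\hat\mu_n(\zeta)\to\nu$. Hence there are $c>0$, $n_0$ and a neighbourhood $O'$ of $\nu$ such that $\mathbb P(E\mid\zeta)\le e^{-c/\rho}$ whenever $n\ge n_0$ and $\hat\mu_n(\zeta)\in O'$.

Now let the $\zeta^j$ be random and independent. Changing one of them changes the empirical average of a bounded local function by $O(1/N)$. The bounded differences inequality gives $\mathbb P(\hat\mu_n(\zeta)\notin O')\le e^{-c'N}$ for large $n$. Since $N\ge1/\rho$, the proposition follows. ∎

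### 4.4. Optimality of the speed

For nonnegative correlations, the speed in Theorem 4.1 is exact, and its hypothesis on $\rho_n$ is necessary up to the logarithm.

**Proposition 4.6.** *Assume (H1), $\Lambda_n\ge0$, $\Lambda(0,0)>0$ and $\int f\,d\mu_I\ne0$. There are an open neighbourhood $O$ of $\mu_e$ and $C<\infty$ such that $\Pi^n(O^c)\ge e^{-C/\rho_n}$ for large $n$. In particular, $\Pi^n\to\delta_{\mu_e}$ forces $\rho_n\to0$.*

*Proof.* Here $\lambda_n(0,0)=\max\lambda_n\ge\Lambda_n(0,0)/N$. So $\lambda_n(0,0)\ge c\rho_n$ for large $n$. Also $\rho_n$ is bounded, by (H1).

Write $U_1^j-\gamma u_0^j=\eta+y^j$, where $\eta=(Wx_1)[0]$ and $x_1=f(u_0)$. Given $u_0$, the variable $\eta$ is centered Gaussian with variance at least $\lambda_n(0,0)\bar x_1^2$. It is conditionally independent of $y$, and $\mathbb E[\|y\|^2\mid u_0]\le C_0$.

Since $\bar x_1\to\int f\,d\mu_I$ in probability, for fixed $A$ the event $\{\eta\ge2A,\ \|y\|^2\le2C_0\}$ has probability at least $e^{-C/\rho_n}$. On this event, a fraction at least $1-2C_0/A^2$ of the neurons satisfy $U_1^j-\gamma u_0^j\ge A$. For $A$ large, take $O=\{\mu:\mu(u_1^0-\gamma u_0^0\ge A)<\frac12\}$. ∎

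## 5. The large deviation principles

We return to (2) and assume (H1) and (H2). Write $\mathbb P_{\rm av}=\mathbb P$ and $\mathbb P_{\rm qu}=\mathbb P(\cdot\mid J^n)$. For nonnegative variables $X_n$, Markov's inequality and the Borel–Cantelli lemma give
$$\mathbb E_{\rm qu}X_n\le n^2\,\mathbb EX_n\quad\text{for all large }n,\text{ almost surely.}\tag{18}$$
Since $\log n=o(a_n)$, averaged upper bounds at speed $a_n$ imply the same quenched bounds.

We write $\eta_n\leadsto\eta$ if, for every $\epsilon>0$, the probability that $\eta_n$ is at distance more than $\epsilon$ from the constant $\eta$ decays faster than $e^{-La_n}$ for every $L$. For uniformly bounded real $\eta_n$, this has two consequences.

- $a_n^{-1}\log\mathbb E_\bullet e^{a_n\eta_n}\to\eta$, almost surely in the quenched case.
- $\mathbb E[\eta_n\mid\mathcal F_n]\leadsto\eta$ for any $\sigma$-algebras $\mathcal F_n$. To see this, apply Markov's inequality to $\mathbb P(|\eta_n-\eta|>\epsilon\mid\mathcal F_n)$.

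### 5.1. Removing the low frequencies

Let $\ell_n=\lfloor\sqrt{a_n}\rfloor$. Write $W=W^<+W^>$, where $W^<$ retains the Fourier rows $|p|\le\ell_n$. The two parts are independent.

We identify a vector $y$ with the trigonometric polynomial $\sum_{p\in V_n}\hat y(p)e^{2\pi\mathrm ipz}$. This identification is an isometry. For $m\in\mathcal L$, let $m^{[n]}$ be its Fourier truncation to $V_n$.

Let $U^m$ solve (2) with the same noise as $U$, with $W^>$ in place of $W$, and with the additional input $m_t^{[n]}$ at time $t$. Put $x_t=f(U_{t-1})$ and $x_t^m=f(U^m_{t-1})$, and define the random profiles
$$Y_n=(W^<x_t)_{t\le T},\qquad Y_n^m=(W^<x_t^m)_{t\le T}.$$
The second is easier to study, because $x^m$ is independent of $W^<$.

**Lemma 5.1.** *For $Y=Y_n$ and for $Y=Y_n^m$,*
$$\mathbb E\exp\big(a_n\|Y\|_*^2/(8T)\big)\le e^{o(a_n)}.\tag{19}$$
*For every $L>0$ there is $C_L\ge1$ with the following property. For each $m$ and all large $n$, outside an event $E_n^{m,L}$ of probability at most $e^{-La_n}$,*
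$$\|U-U^m\|+\|Y_n-Y_n^m\|\le C_L\min\big\{\|Y_n-m^{[n]}\|,\ \|Y_n^m-m^{[n]}\|\big\}.\tag{20}$$

*Proof.* The vectors $W^<y$ and $W^>y$ are orthogonal projections of $Wy$. So an exploration of length $2T$ covers all the $x_t$ and $x_t^m$. By (3), (9) and (10),
$$a_n\|Y\|_*^2\le2T\sum_{p=0}^{\ell_n}Z_p.$$
The expectation in (19) is therefore at most $2^{T(\ell_n+1)}=e^{o(a_n)}$.

Apply Lemma 4.3 with $\rho=C/a_n$. For a constant $A=A(L)$, the event $E_n^{m,L}=\{2\Xi_0>A^2\}$ has probability at most $e^{-La_n}$. Outside it, each of $W$, $W^<$, $W^>$ maps $x_t-x_t^m$ to a vector of norm at most $A\|x_t-x_t^m\|$.

The difference $Wx_t-W^>x_t^m-m_t^{[n]}$ between the two inputs can be written in two ways:
$$W^>(x_t-x_t^m)+(Y_n-m^{[n]})_t=W(x_t-x_t^m)+(Y_n^m-m^{[n]})_t.$$
Induction on $t$ in (2), with either expression, bounds $\|U-U^m\|$ as claimed. Finally $(Y_n-Y_n^m)_t=W^<(x_t-x_t^m)$. ∎

By (18) and (19), the laws of $Y_n$ and $Y_n^m$ are exponentially tight in $\mathcal L$ under $\mathbb P_{\rm av}$, and almost surely under $\mathbb P_{\rm qu}$.

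### 5.2. Large deviations for a fixed profile

We use the following form of the Gärtner–Ellis theorem [16, Corollary 4.6.14]. Let $(Y_n')$ be exponentially tight in a Hilbert space. Suppose that $a_n^{-1}\log\mathbb Ee^{a_n\langle h,Y_n'\rangle}$ converges, for every $h$, to a finite Gateaux differentiable function of $h$. Then the LDP holds, and its good rate function is the Legendre transform of the limit.

**Lemma 5.2.** *Fix $m\in\mathcal L$. Then $\hat\mu_n(U^m)\leadsto\mu^m$. Under $\mathbb P_\bullet$, almost surely in the quenched case, $Y_n^m$ satisfies the LDP at speed $a_n$ with good rate function $I^m_\bullet$.*

*Proof. Step 1: two replicas.* The matrix $W^>$ satisfies (6) with
$$\rho=\max\Big\{N^{-1},\ a_n^{-1}\sup_{|p|>\ell_n}\varepsilon_p\Big\}=o(1/a_n).$$
It satisfies (7), because removing $W^<$ changes the left side by at most $(2\ell_n+1)\rho_n\to0$.

Run two copies of $U^m$ with the same $W^>$ and independent noises, and call their firing rates $x^1,x^2$. This is an instance of (8), in which $\zeta^j$ consists of $j/N$, $m^{[n]}(j/N)$ and the two noises at site $j$.

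The empirical measure of $(j/N,m^{[n]}(j/N))_j$ converges to the law of the constant sequence $(z,m(z))$. This is clear when $m$ is a trigonometric polynomial, and follows from (1) in general. Proposition 4.2 therefore applies, with limit (5). Since $1/\rho\gg a_n$, it gives $\hat\mu_n(U^m)\leadsto\mu^m$ and, for $r=1,2$,
$$\frac1N\sum_jx_s^{r,j}x_t^{r,j+l}\leadsto M^l_{st},\qquad\frac1N\sum_jx_s^{1,j}x_t^{2,j+l}\leadsto\widetilde M^l_{st},\qquad\hat x_t^r(q)\leadsto\hat\phi_t(q).\tag{21}$$

Fix $h\in\mathcal L$, and now let $\omega$ collect the normalized real coordinates of $g_0,\dots,g_{\ell_n}$ only. We can write
$$\sum_t\langle h_t,W^<x_t^r\rangle=a_n^{-1/2}\,\omega\cdot X^r,$$
where the real vectors $X^1,X^2$ are independent of $\omega$. Computing covariances in $\omega$ gives
$$X^r\cdot X^{r'}=\sum_{|p|\le\ell_n}\sum_{s,t}\hat h_s(p)\overline{\hat h_t(p)}\sum_qa_n\lambda_n(p,q)\overline{\hat x_s^r(q)}\,\hat x_t^{r'}(q).$$
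By (3), $|X^r|\le C\|h\|$.

Insert (H2) and use $\sum_qe^{2\pi\mathrm ilq/N}\overline{\hat y(q)}\hat y'(q)=N^{-1}\sum_jy^jy'^{j+l}$. The tails of the sums over $p$ and $l$ are uniformly small. So is the tail in $q$ of the term containing $\beta$, by Cauchy–Schwarz. Hence (21) gives
$$|X^r|^2\leadsto\mathcal C^m_{\rm av}(h),\qquad X^1\cdot X^2\leadsto\mathcal C^m_{\rm av}(h)-\mathcal C^m_{\rm qu}(h).$$

Let $\bar X=\mathbb E[X^1\mid W^>]$ and $\tilde X^r=X^r-\bar X$. The variables $X^r\cdot\bar X$ and $|\bar X|^2$ are conditional expectations of $X^1\cdot X^2$, so they have the same limit. Writing $v=\mathcal C^m_{\rm qu}(h)$, we get
$$|\tilde X^r|^2\leadsto v,\qquad\tilde X^1\cdot\tilde X^2\leadsto0,\qquad|\bar X|^2\leadsto\mathcal C^m_{\rm av}(h)-v.\tag{22}$$
In particular $0\le\mathcal C^m_{\rm qu}\le\mathcal C^m_{\rm av}$.

*Step 2: the averaged law.* Integration over $\omega$ gives
$$a_n^{-1}\log\mathbb Ee^{a_n\langle h,Y_n^m\rangle}=a_n^{-1}\log\mathbb Ee^{a_n|X^1|^2/2}\to\tfrac12\mathcal C^m_{\rm av}(h).$$
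The limit is a continuous quadratic form, so the Gärtner–Ellis theorem applies.

*Step 3: the quenched law.* We have
$$a_n^{-1}\log\mathbb E_{\rm qu}e^{a_n\langle h,Y_n^m\rangle}=a_n^{-1/2}\omega\cdot\bar X+\Phi,\tag{23}$$
where $\Phi=a_n^{-1}\log\mathcal Z$ and $\mathcal Z=\mathbb E_{\rm qu}e^{\sqrt{a_n}\,\omega\cdot\tilde X^1}$. Given $W^>$, the first term is centered Gaussian with variance $O(1/a_n)$. It tends to $0$ almost surely, because $a_n\gg\log n$.

Let $\mathbb E_\omega$ integrate over $\omega$, with $W^>$ fixed. By (22), almost surely,
$$\mathbb E_\omega\mathcal Z=\mathbb E_{\rm qu}e^{a_n|\tilde X^1|^2/2}=e^{a_n(v/2+o(1))},\qquad\mathbb E_\omega\mathcal Z^2=\mathbb E_{\rm qu}e^{a_n|\tilde X^1+\tilde X^2|^2/2}=e^{a_n(v+o(1))}.$$
Jensen's inequality gives $\mathbb E_\omega\Phi\le v/2+o(1)$. The Paley–Zygmund inequality gives
$$\mathbb P_\omega\big(\Phi\ge v/2-o(1)\big)\ge e^{-o(a_n)}.$$
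The function $\Phi$ is $Ca_n^{-1/2}$-Lipschitz in $\omega$, so by Gaussian concentration
$$\mathbb P_\omega\big(|\Phi-\mathbb E_\omega\Phi|>\epsilon\big)\le2e^{-c\epsilon^2a_n}.$$
These three bounds force $\mathbb E_\omega\Phi\to v/2$ almost surely. The last one is summable in $n$, so $\Phi\to v/2$ almost surely.

Thus, almost surely, (23) converges to $\frac12\mathcal C^m_{\rm qu}(h)$ for all $h$ in a countable dense set. As functions of $h$, the expressions (23) are convex and vanish at $0$. By (18) and (19) they are at most $C\|h\|^2+o(1)$, with an error independent of $h$. They are therefore equi-Lipschitz on balls, and the convergence extends to all $h$. The Gärtner–Ellis theorem concludes the proof. ∎

### 5.3. Proof of Theorem 3.4

*The LDP for $Y_n$.* Fix $m$, $L$ and $\delta>0$. Since $m^{[n]}\to m$, (20) implies for large $n$
$$\mathbb P_\bullet(\|Y_n-m\|<\delta)\le\mathbb P_\bullet(\|Y_n^m-m\|\le3C_L\delta)+\mathbb P_\bullet(E_n^{m,L}),$$
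$$\mathbb P_\bullet(\|Y_n-m\|\le3C_L\delta)\ge\mathbb P_\bullet(\|Y_n^m-m\|<\delta)-\mathbb P_\bullet(E_n^{m,L}).$$
Recall that $I_\bullet^m(m)=I_\bullet(m)$, and fix a countable base of the topology of $\mathcal L$. Lemma 5.2 and (18) give the following two bounds, each almost surely in the quenched case.

(i) Let $c<I_\bullet(m)$ be rational. Choose $L>\max(c,0)$, and then $\delta$ so small that $I_\bullet^m>c$ on the closed ball of radius $3C_L\delta$ about $m$. This is possible by lower semicontinuity. The first inequality yields a deterministic basic open set $O\ni m$ with
$$\limsup_na_n^{-1}\log\mathbb P_\bullet(Y_n\in O)\le-c.$$

(ii) Let $O$ be a basic open set, and let $m\in O$ with $I_\bullet(m)<\infty$. Use the second inequality with $L>I_\bullet(m)$ and $\delta$ small. Letting $m$ run through a minimizing sequence, we get
$$\liminf_na_n^{-1}\log\mathbb P_\bullet(Y_n\in O)\ge-\inf_OI_\bullet.$$

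The conclusions of (i) and (ii) are indexed by countably many sets $O$ and rationals $c$. In the quenched case they therefore hold simultaneously, outside one null set. They give the upper bound on compact sets and the lower bound on open sets. By exponential tightness, $Y_n$ satisfies the full LDP with rate function $I_\bullet$.

*From $Y_n$ to the empirical measure.* We claim that
$$\mathbf d\big(\hat\mu_n(U),\mu^{Y_n}\big)\leadsto0.\tag{24}$$
Fix $\epsilon,L>0$. By (19), there is a compact set $K\subset\mathcal L$ with $\mathbb P(Y_n\notin K)\le e^{-La_n}$ for large $n$. Choose $\delta<\epsilon/(2C_L)$ such that $\mathbf d(\mu^m,\mu^{m'})\le\epsilon$ whenever $m,m'\in K$ and $\|m-m'\|\le\delta$. Take a finite $\delta$-net of $K$.

Suppose that $Y_n\in K$ lies within $\delta$ of the net point $m$, and that $E_n^{m,L}$ does not occur. For large $n$, (1) and (20) give
$$\mathbf d\big(\hat\mu_n(U),\mu^{Y_n}\big)\le\|U-U^m\|+\mathbf d\big(\hat\mu_n(U^m),\mu^m\big)+\epsilon\le2\epsilon+\mathbf d\big(\hat\mu_n(U^m),\mu^m\big).$$
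By Lemma 5.2 and a union bound over the net, the left side exceeds $3\epsilon$ with probability $O(e^{-La_n})$. As $L$ and $\epsilon$ are arbitrary, (24) follows.

The map $m\mapsto\mu^m$ is continuous. By the contraction principle [16, Theorem 4.2.1], $\mu^{Y_n}$ satisfies the LDP with good rate function $H_\bullet$. By (24) and (18), $\hat\mu_n(U)$ and $\mu^{Y_n}$ are exponentially equivalent under $\mathbb P_{\rm av}$, and almost surely under $\mathbb P_{\rm qu}$. They therefore satisfy the same LDP [16, Theorem 4.2.13]. ∎

## References

[1] O. Faugeras, J. Maclaurin, Asymptotic description of stochastic neural networks. I. Existence of a large deviation principle, *C. R. Acad. Sci. Paris, Ser. I* 352 (2014) 841–846.

[2] O. Faugeras, J. Maclaurin, Asymptotic description of stochastic neural networks. II. Characterization of the limit law, *C. R. Acad. Sci. Paris, Ser. I* 352 (2014) 847–852.

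[3] O. Faugeras, J. Maclaurin, Asymptotic description of neural networks with correlated synaptic weights, arXiv:1311.4400.

[4] O. Faugeras, J. Maclaurin, E. Tanré, The mean-field limit of a network of Hopfield neurons with correlated synaptic weights, arXiv:1901.10248.

[5] G. Ben Arous, A. Guionnet, Large deviations for Langevin spin glass dynamics, *Probab. Theory Related Fields* 102 (1995) 455–509.

[6] O. Moynot, M. Samuelides, Large deviations and mean-field theory for asymmetric random recurrent neural networks, *Probab. Theory Related Fields* 123 (2002) 41–75.

[7] J. Touboul, Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang, arXiv:2610.38893.

[8] G. Reeves, Dimension-free bounds for generalized first-order methods via Gaussian coupling, arXiv:2508.10782.

[9] E. Bolthausen, J.-D. Deuschel, Critical large deviations for Gaussian fields in the phase transition regime, I, *Ann. Probab.* 21 (1993) 1876–1920.

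[10] N. Gantert, S. S. Kim, K. Ramanan, Large deviations for random projections of $\ell^p$ balls, *Ann. Probab.* 45 (2017) 4419–4476.

[11] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Comm. Math. Phys.* 325 (2014) 333–366.

[12] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996) 587–600.

[13] I. Benjamini, G. Kalai, O. Schramm, Noise sensitivity of Boolean functions and applications to percolation, *Publ. Math. IHÉS* 90 (1999) 5–43.

[14] A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, *Invent. Math.* 234 (2023) 419–487.

[15] A. M. Frieze, On the independence number of random graphs, *Discrete Math.* 81 (1990) 171–175.

[16] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

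[17] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
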